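\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Approximability of Fair and Stable Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants who trade data without money ask for two guarantees. \emph{Reciprocity} says that each of them receives as much utility as it is credited with providing. \emph{Core stability} says that no group gains by trading on its own. Exchanges with both properties always exist. Under Shapley sharing, Akrami and Ray Chaudhury gave an FPTAS for submodular utilities and proved PPAD-hardness at inverse-polynomial accuracy for supermodular utilities. Their hard instances are trivial at constant accuracy, which leaves room for efficient algorithms with any practically relevant error.

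We show that complementary data also defeats approximation. First, using the recent PCP theorem for PPAD, we prove that there is an absolute constant $\eps>0$ for which finding an $\eps$-reciprocal, $\eps$-core-stable exchange is PPAD-complete. This holds for supermodular utilities with Shapley shares when each of the $n$ agents values at most four datasets, and hardness persists if $\eps n$ agents are exempt from both guarantees. Second, under Shapley sharing the problem stays PPAD-hard when both guarantees are relaxed by a factor of $n^{1/13}$ for supermodular utilities, or by a factor of $2^{n^{1-\gamma}}$, for any fixed $\gamma>0$, for monotone utilities. Third, suppose that reciprocity is required in one direction only, so that every agent must receive a $1/\alpha$ fraction of its credit. For all efficiently evaluable monotone Lipschitz utilities and admissible shares, we compute an exactly core-stable exchange with $\alpha=O(\sqrt{n\log n})$ in polynomial time. For general admissible shares, $\alpha=\sqrt n/3$ is PPAD-hard.
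\end{abstract}

\section{Introduction}

\paragraph{Data exchange.}
Hospitals, laboratories and firms that cannot sell their data can still trade it for the data of others. Bhaskara et al.~\cite{BGI} and Akrami et al.~\cite{ACGM} model such trade as follows. Each agent gives a fraction of its dataset to each other agent, and a share rule divides the utility of every recipient into credits for its donors. An exchange is \emph{reciprocal} if each agent's utility equals its total credit. It is \emph{core-stable} if no coalition can make all its members better off using only their own data. Akrami et al.\ prove that both can be achieved for all continuous monotone utilities and all admissible shares.

\paragraph{The complexity of fair and stable exchange.}
Akrami and Ray Chaudhury~\cite{AC} separate two kinds of data under Shapley sharing. For overlapping datasets (submodular utilities) there is an FPTAS. For complementary datasets (supermodular utilities) the problem is $\PPAD$-hard at inverse-polynomial accuracy.

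This hardness result says little about what a platform can achieve. It uses a central agent that combines all $n$ datasets, and every other agent has utility $O(1/n^2)$. At constant accuracy, sharing nothing solves these instances. Since utilities are themselves estimated from samples, constant accuracy is the natural goal. Is there a PTAS? Is there one when each agent needs only a few datasets? Can reciprocity at least be achieved up to a constant factor?

\paragraph{Our contributions.}
Unless $\PPAD\subseteq\FP$, the answer to all three questions is no. We also identify a weaker guarantee that can be approximated.
\begin{enumerate}
\item \emph{No PTAS, even with four donors per agent} (Theorem~\ref{thm:main}). For an absolute constant $\eps>0$, finding an $\eps$-reciprocal, $\eps$-core-stable exchange is $\PPAD$-complete under Shapley sharing. Every utility is one of six fixed supermodular functions of at most four datasets. Hardness persists if the algorithm may exempt any $\eps n$ agents from both requirements. The reduction from \textsc{End-of-Line} has quasilinear size. It uses the PCP theorem for $\PPAD$, proved in a recent preprint~\cite{PCP}, as a black box.
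\item \emph{No approximation within large factors} (Theorem~\ref{thm:factor}). Allow utility and credit to differ by a factor $\alpha$, and let a coalition block only if all its members gain more than a factor $\alpha$. Under Shapley sharing this is $\PPAD$-hard for $\alpha=n^{1/13}$ with supermodular utilities, and for $\alpha=2^{n^{1-\gamma}}$ with monotone utilities.
\item \emph{A square-root threshold for one-sided reciprocity} (Theorems~\ref{thm:alg} and~\ref{thm:sqrt}). For efficiently evaluable monotone Lipschitz utilities and admissible shares, we find an exactly core-stable exchange in which each agent's credit is $O(\sqrt{n\log n})$ times its utility at most. The factor $\sqrt n/3$ is $\PPAD$-hard in the same model.
\end{enumerate}
The second and third results do not use~\cite{PCP}. Their hard instances have polynomial descriptions, but the utility values span an exponential range. The lower bound in the third result uses admissible shares that are not Shapley shares. We have not optimized $\eps$, which is tiny, or the exponent $1/13$.

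\subsection{Technical Overview}

We read the credit that recipient $j$ assigns to donor $i$ as a \emph{payment} from $j$ to $i$. An agent's utility is then its spending, its credit is its income, and reciprocity says that payments form a circulation.

\paragraph{The reduction of Akrami and Ray Chaudhury.}
In~\cite{AC}, a center gains greatly from the full data of any single leaf. Core stability therefore gives every leaf its maximum utility, and reciprocity fixes every leaf's credit. Products of piecewise-linear ramps in the center's utility turn these credit equations into a fixed-point problem. We use both of these devices.

\paragraph{Why constant accuracy is different.}
An agent can make only a bounded number of noticeable payments, so the computation must be spread over a network. But a network has more data fractions than balance equations. If two centers share a leaf, for instance, one of them can pay the leaf in full, and no information passes between them. Slack of $\eps$ at each agent also accumulates along paths and can shut down a connection entirely. A reduction has to force most connections to be used, while leaving their contents free to vary.

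\paragraph{Overview of hardness at constant accuracy.}
We connect cells of constant size by wires of unit capacity, with equally many wires entering and leaving each cell. Any directed cycle of unsaturated wires yields a blocking coalition. The unused capacity is thus almost a circulation and is supported on an acyclic graph. On an expander this forces most wires to be nearly full. The PCP theorem lets us ignore the others.

A wire represents a number by how its payment is divided between two agents. A cell has one \emph{valve} for each possible rounding of its inputs. We arrange that a valve's income is a common amount plus the quadratic score~\cite{Brier} of its rounding. A valve can never earn more than a fixed threshold, and it can send money out of the cell only when it earns that threshold. Hence all money leaves through valves that have read the inputs correctly, and these valves write the outputs.

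\paragraph{Overview of the multiplicative results.}
To tolerate a factor $\alpha$, one donor must have a much larger effect on another donor's credit than on its own. We achieve this by passing signals through large groups of donors with small credits. The algorithm resolves agents one at a time, as in~\cite{AC}. An agent that accumulates much credit is either compensated generously or resolved before it accumulates more. Balancing the cost of compensation against the credit it covers gives the square root.

\subsection{Further Related Work}

Bhaskara et al.~\cite{BGI} study welfare maximization under utility balance. Song et al.~\cite{Song} prove $\PPAD$-hardness of core stability in a model with sharing costs and no reciprocity requirement. Our model has no costs, so core stability alone is trivial. Hakim et al.~\cite{HPY} study reciprocity measured in quantities of data.

The PCP theorem for $\PPAD$ was conjectured by Babichenko, Papadimitriou and Rubinstein~\cite{BPR}. The conjecture has been applied to Hylland--Zeckhauser equilibria~\cite{BLXZ} and Fisher markets~\cite{DFHM26}. Our square-root lower bound builds on the insight of Gao, Roghani, Rubinstein and Saberi~\cite{GRRS} that finding even three colors is hard in high-dimensional Sperner instances. The analysis of our algorithm uses the harmonic argument of Dietz and Sleator~\cite{DS}.

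\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:constant}, \ref{sec:factor} and~\ref{sec:alg} prove the three results and can be read independently.

\section{Preliminaries}\label{sec:prelim}

An exchange among $n$ agents is a matrix $x\in[0,1]^{n\times n}$, in which $x_{ij}$ is the fraction of donor $i$'s data given to recipient $j$. The utility $u_j:[0,1]^n\to[0,1]$ depends on column $j$. It is continuous and monotone, and $u_j(0)=0$. The shares $c_{ij}$ also depend on column $j$. They are \emph{admissible} if they are continuous and nonnegative, $c_{ij}(z)$ is nondecreasing in $z_i$ and vanishes at $z_i=0$, and $\sum_ic_{ij}=u_j$. The credit of agent $i$ is $C_i(x)=\sum_jc_{ij}(x)$.

The \emph{Shapley share} of a donor is the expected increase in $u_j$ upon its arrival, when the donors deliver their fractions in uniformly random order. A utility is \emph{supermodular} if $u(z)+u(w)\le u(z\vee w)+u(z\wedge w)$ for all $z,w$. We write $\one_T$ for the indicator vector of a coalition $T$. Coalitions are nonempty.

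\begin{definition}[Additive approximation]
An exchange is \emph{$\eps$-reciprocal} if $|C_i(x)-u_i(x)|\le\eps$ for all $i$. It is \emph{$\eps$-core-stable} if no coalition $T$ has $u_i(\one_T)>u_i(x)+\eps$ for all $i\in T$. It is a \emph{weak $\eps$-solution} if, for some set $E$ of at most $\eps n$ agents, the first condition holds for all $i\notin E$ and the second for all $T$ disjoint from $E$.
\end{definition}

\begin{definition}[Multiplicative approximation]
Let $\alpha\ge1$. An exchange is \emph{$\alpha$-rewarding} if $C_i(x)\le\alpha u_i(x)$ for all $i$, and \emph{$\alpha$-balanced} if also $u_i(x)\le\alpha C_i(x)$ for all $i$. It is \emph{$\alpha$-stable} if no coalition $T$ has $u_i(\one_T)>\alpha u_i(x)$ for all $i\in T$.
\end{definition}

The multiplicative notions are invariant under a common scaling of all utilities and shares. When working with them we omit the normalization to $[0,1]$.

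As in~\cite{AC}, we build utilities from ramps on the four quarters of $[0,1]$:
\[
h_l(t)=\min\{1,\max\{0,4t-l+1\}\}\qquad(l=1,2,3,4).
\]
If $h_l(t)>0$, then all earlier ramps equal one at $t$. A \emph{product term} with member set $T$ and \emph{payment} $P$ is the function $|T|\,P(z)$, where $P(z)=a\prod_{i\in T}\varphi_i(z_i)$, $a\ge0$, and each $\varphi_i$ is continuous and nondecreasing with $\varphi_i(0)=0$.

\begin{proposition}[\cite{AC}]\label{prop:product}
A sum of product terms is monotone and supermodular. Under Shapley sharing, each term credits $P(z)$ to each of its members and nothing to other donors.
\end{proposition}
\begin{proof}
A product of nonnegative nondecreasing functions of distinct coordinates has increasing differences. The whole term is earned by the last member to arrive, and each member is last with probability $1/|T|$. Both conclusions are preserved under addition.
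\end{proof}

\section{PPAD Hardness at Constant Accuracy}\label{sec:constant}

\subsection{The source problem}

A \emph{generalized circuit} has nodes with values in $[0,1]$, each the output of at most one gate. Cycles are allowed. Gates have at most two inputs. They compute constants, scaled copies, truncated sums and differences, comparisons, and Boolean operations. A gate is \emph{$\eta$-satisfied} if its output is correct up to $\eta$, where comparison and Boolean gates impose no constraint on ambiguous inputs~\cite[Definition~3]{BPR}.

\begin{theorem}[PCP theorem for $\PPAD$~\cite{PCP}]\label{thm:pcp}
There are constants $\eta,\delta_0>0$ and a polynomial-time map from \textsc{End-of-Line} instances of length $N$ to generalized circuits of size $N(\log N)^{O(1)}$ with the following property. Any rational assignment of polynomial length that $\eta$-satisfies all but a $\delta_0$ fraction of the gates yields, in polynomial time, a solution of the original instance.
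\end{theorem}

\begin{lemma}[Normal form]\label{lem:source}
For some constants $\eta,\delta,\Lambda,d$, the following problem is $\PPAD$-hard, under a reduction of quasilinear size.

\emph{Given:} a directed multigraph on a set $V$ of square size $m$, with all in-degrees and out-degrees equal to $d$. Each node $v$ has two distinguished incoming arcs, from nodes $a(v)$ and $b(v)$, and an efficiently evaluable function $f_v:[0,1]^2\to[0,1]$ that is $\Lambda$-Lipschitz in $\ell_\infty$.

\emph{Find:} $y\in[0,1]^V$ such that, for all but $\delta m$ nodes,
\begin{equation}\label{eq:source}
|y_v-f_v(y_{a(v)},y_{b(v)})|\le\eta.
\end{equation}
\end{lemma}
\begin{proof}
Extend comparison and Boolean gates piecewise linearly over their ambiguous inputs. Then~\eqref{eq:source} implies that the gate at $v$ is $\eta$-satisfied. Delete unused nodes, give a constant gate to any node without a gate, and supply missing inputs by ignored loops. At most a $2/d'$ fraction of the nodes have fan-out above $d'$. Substitute zero for these nodes in the gates that read them, and assign them zero when decoding. This sacrifices only their own gates, which is affordable for a large constant $d'$. Finally, add dummy nodes to make $m$ a square and ignored arcs to make the graph regular. The size grows by a constant factor.
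\end{proof}

\subsection{Cells and wires}

Set $K=\lceil12d(d+1)/\delta\rceil$ and assume $m\ge K$. Take a $D$-regular undirected multigraph on $V$ whose normalized adjacency matrix $A$ has norm at most $K^{-1/2}$ on the vectors orthogonal to the constants. A fixed power of the Gabber--Galil expander~\cite{GG} will do, so $D$ is a constant. Let $\Gamma(v,t)$ be the $t$-th neighbor of $v$. Choose a coloring $\chi:V\to[2d+1]$ in which every non-loop arc of the source instance has differently colored ends.

Create one \emph{cell} for each element of $V$. Make one copy of the source instance for each $c\in[D]^{2d+1}$, and place node $v$ of copy $c$ in cell $\Gamma(v,c_{\chi(v)})$. Every arc of every copy becomes a \emph{wire} between the cells of its ends. Each cell has exactly $r=dD^{2d+1}$ incoming wires and $r$ outgoing wires.

\begin{lemma}[Expansion]\label{lem:expansion}
If the cells are partitioned into blocks of size at most $2m/K$, then at most $3rm/K$ wires join two distinct cells of the same block.
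\end{lemma}
\begin{proof}
Let the blocks be $V_t$, and put $p_t=A\one_{V_t}$. A wire joining distinct cells comes from an arc $(v,w)$ with $v\ne w$. In a random copy, $v$ and $w$ are placed independently, so they lie in the same block with probability $\sum_tp_t(v)p_t(w)$. Since all degrees equal $d$, the sum of this quantity over the arcs is at most
\[
d\sum_t\|p_t\|_2^2\le d\sum_t\Bigl(\frac{|V_t|^2}{m}+\frac{|V_t|}{K}\Bigr)\le\frac{3dm}{K}.
\]
Multiply by the number $r/d$ of copies.
\end{proof}

\subsection{The data-exchange instance}

\paragraph{Constants.}
Choose $M$ such that $M+1$ is a power of two and $\mu=(\Lambda+2)/M$ satisfies $(2\Lambda+1)\mu\le\eta$. A \emph{pattern} $s$ of a cell assigns a number $s_e\in\{0,\dots,M\}$ to each incoming wire $e$. There are $S=(M+1)^r$ patterns. Let $J>M^2S$ be a power of two, and set $B=r+1$ and $H=8BS$. We describe utilities with values in $[0,12H]$ and divide them by $12H$ at the end.

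\paragraph{Splitters and switches.}
A \emph{splitter} has a list of target agents, with repetitions allowed, whose length is a power of two. It is a complete binary tree of new agents with one leaf per entry of the list. A leaf has utility $Hz$, where $z$ is the fraction it receives from its target. An inner agent has utility $Hzz'$, where $z,z'$ are the fractions it receives from its children.

A \emph{switch} is a binary tree of the same kind, with any number of targets, whose inner agents have utility $H(z+z')$. When a tree is named as a target or donor, we mean its root. A splitter divides its income equally among the entries of its list, whereas a switch may divide it arbitrarily.

\paragraph{Valves.}
A \emph{valve} is an agent with four donors: a splitter, a switch, and two private \emph{helpers}. Each helper has utility $Bz$, where $z$ is the fraction it receives from the valve. Let $p,o,k_1,k_2$ be the fractions that the valve receives from the splitter, the switch and the helpers. For $i=1,2$, put
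\begin{align*}
X_i&=H\,h_1(p)h_2(k_i), & Y&=H\,h_2(p)h_1(o)h_1(k_1)h_1(k_2),\\
W_i&=H\,h_3(k_i), & Z&=H\,h_3(p)h_2(o).
\end{align*}
The valve's utility is $2X_1+2X_2+4Y+2Z+W_1+W_2$. By Proposition~\ref{prop:product}, it pays
\begin{equation}\label{eq:valve}
\begin{gathered}
X_1+X_2+Y+Z\ \text{ to the splitter},\qquad Y+Z\ \text{ to the switch},\\
\kappa_i=X_i+Y+W_i\ \text{ to helper }i.
\end{gathered}
\end{equation}

\paragraph{The agents of a cell.}
Each cell contains the following.
\begin{itemize}
\item For each pattern $s$, a valve $s$ with its two helpers, and a switch $s$.
\item A \emph{pool}, which is a splitter listing each valve once. The donors of valve $s$ are the pool, switch $s$ and its helpers.
\item For each incoming wire $e$, a \emph{meter} with utility $z/J$, where $z$ is the fraction it receives from the pool.
\item For each incoming wire $e$ and $b\in\{0,1\}$, a \emph{port} $(e,b)$. This is a splitter with $J$ entries. It lists the meter of $e$ once, each valve $s$ exactly $M^2-(s_e-bM)^2$ times, and the pool in all remaining positions.
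\item For each pattern $s$ and outgoing wire $e$, an \emph{emitter} $(s,e)$. The $r$ emitters of pattern $s$ are the targets of switch $s$.
\end{itemize}
To define emitter $(s,e)$, suppose that $e$ leaves a copy of node $v$. Let $e',e''$ be the distinguished wires entering that copy of $v$. The emitter is a splitter with $M+1$ entries. A fraction $F_{s,e}$ of them are port $(e,1)$ and the rest are port $(e,0)$, where
\begin{equation}\label{eq:emitter}
|F_{s,e}-f_v(s_{e'}/M,s_{e''}/M)|\le1/M.
\end{equation}
Payments therefore travel as follows:
\[
\text{ports}\longrightarrow\{\text{meters, pool, valves}\}\longrightarrow\text{switches}\longrightarrow\text{emitters}\longrightarrow\text{ports of the next cells}.
\]
Each cell has a constant number of agents, so $n=O(m)$.

\paragraph{Accuracy.}
Let $\eps=\theta/(12H)$ for a small constant $\theta>0$, chosen last. In the rest of this section, constants hidden in $O(\cdot)$ may depend on all the parameters above, but not on $\theta$ or $m$. Fix a weak $\eps$-solution. Its tolerance in our units is $\theta$. A cell is \emph{good} if it contains no exempt agent. All but $O(\theta m)$ cells are good.

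\subsection{A good cell evaluates its gates}

Let $q_{e,b}$ be the credit of port $(e,b)$, and let $q_e=q_{e,0}+q_{e,1}$. The \emph{value} of wire $e$ is $y_e=q_{e,1}/q_e$, with $y_e=0$ if $q_e=0$. The wire is \emph{open} if $q_e\ge1/2$. Within a cell, let $t_s$ be the credit of switch $s$. Let $I_s$ be the credit that valve $s$ earns from agents other than its helpers.

In a good cell, a tree whose root has credit $t$ pays $t+O(\theta)$ to its targets in total, and each of its agents has utility at most $t+O(\theta)$. A splitter pays all entries equally, up to $O(\theta)$. These facts follow from reciprocity by induction down the tree, since a non-root agent is paid only by its parent.

\begin{lemma}[Conservation]\label{lem:flow}
In a good cell, the meter of each incoming wire $e$ has utility $q_e/J+O(\theta)$, and hence $q_e\le1+O(\theta)$. Moreover,
\[
\sum_{e\text{ incoming}}q_e=\sum_st_s+O(\theta)=\sum_{e\text{ outgoing}}q_e+O(\theta).
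\]
\end{lemma}
\begin{proof}
The meter is paid by one entry of each of its two ports, and its utility is at most $1/J$. Now add up reciprocity over the ports, meters, pool, valves and helpers. Payments enter this set only at the ports and leave it only toward the switches, which gives the first equation. Adding up over the switches and emitters gives the second.
\end{proof}

\begin{lemma}[Valves]\label{lem:valve}
In a good cell, every valve satisfies $I_s\le2B+O(\theta)$. If $t_s>0$, then $I_s=2B+O(\theta)$. Every agent of the cell has utility at most $H/2$.
\end{lemma}
\begin{proof}
We have $\kappa_i\le B+\theta$, and $t_s\le r+O(\theta)$ by Lemma~\ref{lem:flow}. By~\eqref{eq:valve}, the valve's utility is at most $2(\kappa_1+\kappa_2+t_s)\le6B\le H/2$. In a coalition with helper $i$ alone, the valve would obtain $H$ and the helper would obtain $B$. This coalition does not block, so the helper's utility is at least $B-\theta$. Thus $|\kappa_i-B|\le2\theta$. Since $B=r+1$,
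\[
Y\le t_s<\kappa_i<H.
\]

Suppose that $Z>0$. Then $h_2(p)=h_1(o)=1$, so $Y<H$ forces $h_1(k_i)<1$ for some $i$. This gives $X_i=W_i=0$ and $\kappa_i=Y$, a contradiction. Hence $Z=0$. Reciprocity of the valve and its helpers now yields
\[
I_s=X_1+X_2+2Y+O(\theta)=2B-W_1-W_2+O(\theta),
\]
which proves the upper bound. If $t_s>0$, then $Y>0$, and so $h_1(p)=1$. In that case $W_i>0$ would give $X_i=H>\kappa_i$. Therefore $W_1=W_2=0$.

For the last claim, the pool earns at most $r+O(\theta)$ from the ports and meters, and at most $\kappa_1+\kappa_2$ from each valve. Its credit is thus at most $3BS$. Every other tree has credit at most $r+O(\theta)$. Meters and helpers have utility at most $B$.
\end{proof}

\begin{lemma}[Evaluation]\label{lem:evaluate}
Suppose that wire $e$ leaves a copy of $v$ in a good cell, and that $e',e''$ are the distinguished wires entering this copy. If $e,e',e''$ are open, then $|y_e-f_v(y_{e'},y_{e''})|\le\mu$.
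\end{lemma}
\begin{proof}
For an incoming wire $a$, we have the identity
\[
\sum_{b\in\{0,1\}}q_{a,b}(s_a-bM)^2=q_a(s_a-My_a)^2+q_aM^2y_a(1-y_a).
\]
The pool pays all valves equally, up to $O(\theta)$. So, for a number $I$ independent of $s$,
\[
I_s=I-\frac1J\sum_{a\text{ incoming}}q_a(s_a-My_a)^2+O(\theta).
\]
Let $t_s>0$. By Lemma~\ref{lem:valve}, $s$ maximizes $I_s$ up to $O(\theta)$. If an open incoming wire $a$ had $|s_a-My_a|>1$, then replacing $s_a$ by the integer nearest to $My_a$ would increase $I_s$ by at least $3/(8J)-O(\theta)$. This is impossible for small $\theta$. Writing $f=f_v(y_{e'},y_{e''})$, we conclude from~\eqref{eq:emitter} that $|F_{s,e}-f|\le(\Lambda+1)/M$ whenever $t_s>0$.

Let $t_{s,e}\ge0$ be the credit of emitter $(s,e)$. It is $O(\theta)$ when $t_s=0$. Also,
\[
q_e=\sum_st_{s,e}+O(\theta),\qquad q_{e,1}=\sum_st_{s,e}F_{s,e}+O(\theta).
\]
Therefore $|q_{e,1}-fq_e|\le q_e(\Lambda+1)/M+O(\theta)$. Divide by $q_e\ge1/2$.
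\end{proof}

\subsection{Core stability opens most wires}

A wire is \emph{slack} if both of its end cells are good and its meter has utility less than $1/J-\theta$.

\begin{lemma}[Acyclicity]\label{lem:acyclic}
The slack wires contain no directed cycle of cells, including cycles of length one.
\end{lemma}
\begin{proof}
Given such a cycle, form a coalition from
\begin{itemize}
\item the pools and valves of its cells;
\item the ports and meters of its wires;
\item for each wire $e$ of the cycle and each pattern $s$ of the cell that $e$ leaves, the emitter $(s,e)$ and the path in switch $s$ from the root to the leaf targeting this emitter.
\end{itemize}
Here a splitter joins with all of its agents. No member is exempt.

All targets of each included splitter are in the coalition, so its agents obtain $H$. Each included agent of a switch has a donor in the coalition and obtains at least $H$. Each valve has its pool and its switch, so it obtains $2H$ from the term $Z$. By Lemma~\ref{lem:valve}, all these agents gain at least $H/2$. Each meter has its pool and obtains $1/J$, a gain of more than $\theta$. The coalition blocks, a contradiction.
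\end{proof}

\begin{lemma}[Open wires]\label{lem:open}
At most $3rm/K+O(\theta m)$ wires are not open.
\end{lemma}
\begin{proof}
Put $g_e=1-q_e$. Always $|g_e|=O(1)$. By Lemma~\ref{lem:flow}, a wire between good cells has $g_e\ge-O(\theta)$, and has $|g_e|=O(\theta)$ unless it is slack. Consequently,
\begin{equation}\label{eq:nonslack}
\sum_{e\text{ not slack}}|g_e|=O(\theta m).
\end{equation}
In particular, only $O(\theta m)$ wires are neither slack nor open.

By Lemma~\ref{lem:acyclic}, we can order all cells so that slack wires point forward. Every cell has equally many incoming and outgoing wires. Hence the net outflow of $g$ is $O(\theta)$ at a good cell, by Lemma~\ref{lem:flow}, and $O(1)$ at any other cell. The net outflow from any prefix of the order is therefore $O(\theta m)$. No slack wire enters a prefix, so by~\eqref{eq:nonslack} the sum of $g_e$ over the slack wires leaving it is $O(\theta m)$. Each summand is at least $-O(\theta)$. Thus only $O(\theta m)$ of them exceed $1/2$.

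Cut the order into $K$ consecutive blocks of size at most $2m/K$. A slack wire either leaves one of the $K-1$ resulting prefixes or joins distinct cells of one block. Lemma~\ref{lem:expansion} bounds the number of wires of the second kind.
\end{proof}

\subsection{Hardness}

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps>0$ for which finding a weak $\eps$-solution is $\PPAD$-hard for monotone supermodular utilities with Shapley shares. Hardness holds even when:
\begin{enumerate}
\item every agent values at most four datasets, and every dataset is valued by $O(1)$ agents;
\item every utility is one of six fixed functions, each $10$-Lipschitz in $\ell_\infty$.
\end{enumerate}
The reduction, which uses Theorem~\ref{thm:pcp}, maps \textsc{End-of-Line} instances of length $N$ to instances with $N(\log N)^{O(1)}$ agents.
\end{theorem}
\begin{proof}
In each copy of the source instance, let $y_v$ be the value of the first wire leaving $v$. Call a node of a copy \emph{sound} if its cell is good and all its incident wires are open. By Lemma~\ref{lem:evaluate}, every wire leaving a sound node $v$ has value within $2\mu$ of $y_v$. If $v$, $a(v)$ and $b(v)$ are sound, the same lemma gives
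\[
|y_v-f_v(y_{a(v)},y_{b(v)})|\le\mu+2\Lambda\mu\le\eta.
\]
By Lemma~\ref{lem:open}, the $r/d$ copies together have at most $6rm/K+O(\theta m)$ unsound nodes. Some copy has at most $6dm/K+O(\theta m)$ of them. Each affects at most $d+1$ constraints. That copy violates~\eqref{eq:source} at no more than $\delta m/2+O(\theta m)\le\delta m$ nodes, provided $\theta$ is small. We find it by testing all copies.

The six utilities are those of a tree leaf, an inner splitter agent, an inner switch agent, a helper, a meter and a valve. They are supermodular by Proposition~\ref{prop:product}. A product of $k$ ramps is $4k$-Lipschitz. After normalization, the valve therefore has Lipschitz constant at most $4(4+4+16+4+1+1)/12=10$, and the other constants are smaller. The size bound follows from $n=O(m)$.
\end{proof}

\begin{corollary}
For these instances and this $\eps$, finding an $\eps$-reciprocal, $\eps$-core-stable exchange is $\PPAD$-complete. Hence there is no PTAS unless $\PPAD\subseteq\FP$. Hardness persists if $\eps$-reciprocity is replaced by $\sum_i|C_i-u_i|\le\eps^2n$, or by the requirement of being $(1+\eps^2/2)$-rewarding.
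\end{corollary}
\begin{proof}
Membership is proved in~\cite{ACGM}. The bound on the sum allows at most $\eps n$ agents to violate $\eps$-reciprocity. A $(1+\eps^2/2)$-rewarding exchange satisfies that bound, because $u_i\le1$ and $\sum_i(C_i-u_i)=0$.
\end{proof}

Grid search solves these instances in time $2^{O(n)}$. By the size bound, time $2^{n^{1-\Omega(1)}}$ would give an algorithm for \textsc{End-of-Line} running in time $2^{N^{1-\Omega(1)}}$.

\section{PPAD Hardness for Large Approximation Factors}\label{sec:factor}

\subsection{The source problem}

In \textsc{Pure-Circuit}, every node is the output of exactly one gate and must be assigned a value in $\{0,1,\bot\}$. A NOT or NOR gate must output $1$ if all its inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and an input in $\{0,1\}$ must be copied to both outputs. The problem is $\PPAD$-complete even if every node is the input of exactly one gate~\cite[Corollary~2.3]{Pure}.

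\subsection{The data-exchange instance}

Fix an integer $\alpha\ge2$. In this section $K=\alpha^3$. The instance is a star with center $0$, and we write $z_i=x_{i0}$. Leaf $i$ has a \emph{target} $b_i>0$ and utility $\alpha^2b_ix_{0i}$. The center's utility is the sum of the singleton terms $H\,h_4(z_i)$, where $H=2\alpha K\sum_ib_i$, and further monotone \emph{gadget terms}. A leaf is \emph{low} if $z_i<1/4$ and \emph{high} if $z_i>3/4$.

\begin{lemma}[Credit windows]\label{lem:window}
In an $\alpha$-balanced, $\alpha$-stable exchange, every leaf has $b_i\le C_i\le Kb_i$. In particular, a leaf that earns less than $b_i$ from gadget terms is high.
\end{lemma}
\begin{proof}
The center's credit is at most $\alpha^2\sum_ib_i$, so its utility is at most $K\sum_ib_i<H/\alpha$. The coalition $\{0,i\}$ gives the center at least $H$ and gives the leaf $\alpha^2b_i$. Stability thus implies $\alpha b_i\le u_i\le\alpha^2b_i$, and balance gives the window. If the gadget terms pay less than $b_i$, then $h_4(z_i)>0$.
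\end{proof}

A \emph{main leaf} $v$ has target $1$. Its \emph{signals} are $h_2(z_v)$ and $h_3(z_v)$. An \emph{inverter} from a signal $\sigma$ of $v$ to another main leaf $w$ consists of private leaves and gadget terms such that, in every $\alpha$-balanced, $\alpha$-stable exchange:
\begin{enumerate}
\item its terms pay $v$ at most $1/5$;
\item if $\sigma=0$, its terms pay $w$ nothing;
\item if $\sigma=1$, then $w$ is low.
\end{enumerate}

\begin{lemma}[A supermodular inverter]\label{lem:super}
There is an inverter made of product terms that has $O(K^4)$ leaves. Its value and Shapley shares are exactly computable in polynomial time.
\end{lemma}
\begin{proof}
Let $b=1/(25K^2)$ and $k=50K^3$, so that $kb=2K$. Take a set $G$ of $5Kk$ leaves with target $b$, and a leaf $g$ with target $4K$. Add product terms with the following payments:
\[
2Kb\,\sigma\prod_{i\in T}h_1(z_i)\quad(T\subseteq G,\ |T|=k),\qquad
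\frac b2\,h_2(z_i)h_1(z_g)\quad(i\in G),\qquad
2K\,h_2(z_g)h_1(z_w).
\]
Each term of the first kind pays $G$ exactly $k$ times what it pays $v$. By Lemma~\ref{lem:window}, $v$ earns at most $|G|Kb/k=1/5$.

If $\sigma=0$, each leaf of $G$ earns at most $b/2$ from gadget terms and is high. Then $g$ earns at least $5K^2h_1(z_g)$, and at most $4K^2$. So $g$ is low, and $w$ is paid nothing.

If $\sigma=1$, fewer than $k$ leaves of $G$ have $h_1(z_i)=1$, since otherwise one of them would earn $2Kb$. Then $g$ earns at most $kb/2+2K<4K$ from gadget terms and is high. So $2Kh_1(z_w)\le C_w\le K$, and $w$ is low.

The sums over $T$ in the utility and in the shares are elementary symmetric polynomials, which dynamic programming evaluates.
\end{proof}

\begin{lemma}[A monotone inverter]\label{lem:mono}
There is an inverter with $O(\log K)$ leaves. Its value and Shapley shares are exactly computable in polynomial time.
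\end{lemma}
\begin{proof}
Choose $k=O(\log K)$ with $2^k>40K^3k^2$. Take a set $A$ of $k$ leaves with target $a=1/(10Kk)$, and a set $G$ of $k$ leaves with target $3K$. Add product terms with payments
\[
2Ka\,\sigma\,h_1(z_i)\quad(i\in A),\qquad 2K\,h_1(z_w)\prod_{g\in G}h_2(z_g).
\]
With $Q=4K^2k$, add also the monotone term
\begin{equation}\label{eq:max}
Q\,\max_{i\in A}h_2(z_i)\prod_{g\in G}h_1(z_g).
\end{equation}
Leaf $v$ earns at most $2Kak=1/5$.

If $\sigma=1$, all leaves of $A$ are low by Lemma~\ref{lem:window}, so~\eqref{eq:max} pays nothing. Each leaf of $G$ earns at most $2K$ from gadget terms and is high. As before, $w$ is low.

If $\sigma=0$, consider a leaf $i\in A$ with the smallest $z_i$. Its marginal contribution to~\eqref{eq:max} is zero unless it arrives after all of $G$ and before the rest of $A$. This has probability at most $\binom{2k}{k}^{-1}\le2^{-k}$. Since $Q2^{-k}<a$, leaf $i$ is high. If no leaf of $G$ were low, then~\eqref{eq:max} would pay $Q$ to $A\cup G$. But the total credit of these leaves is at most $Kk(a+3K)<Q$. So some leaf of $G$ is low, and $w$ is paid nothing.

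To compute the shares of~\eqref{eq:max}, sort $A$ by $z_i$. The induced cooperative game is a linear combination of at most $k$ games of the form ``all of $G$ and some member of $A'$ are present,'' with $A'\subseteq A$. In such a game, $A'$ receives $\binom{k+|A'|}{k}^{-1}$ in total and $G$ receives the rest. Each total is divided equally.
\end{proof}

\subsection{Hardness}

\begin{theorem}\label{thm:factor}
With Shapley shares that are exactly computable in polynomial time, finding an $\alpha$-balanced, $\alpha$-stable exchange is $\PPAD$-hard
\begin{enumerate}
\item for $\alpha=n^{1/13}$ and monotone supermodular utilities;
\item for $\alpha=2^{n^{1-\gamma}}$ and monotone utilities, for every fixed $\gamma\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a \textsc{Pure-Circuit} instance with $m$ gates. We represent each node by a signal, and decode every value in $(0,1)$ as $\bot$.

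For a NOT or NOR gate, create a main leaf $w$ with an inverter from each input. Its output is $h_2(z_w)$. For a PURIFY gate, put two NOT gates in series and output both signals of the second leaf. At most two inverters start at any main leaf, and together they pay it at most $2/5$. Thus a main leaf is high if all its inputs are $0$, and low if some input is $1$. Moreover, at least one of $h_2(z_w)$ and $h_3(z_w)$ always lies in $\{0,1\}$. All gates are satisfied.

With Lemma~\ref{lem:super}, $n\le Cm\alpha^{12}$ for an absolute integer constant $C$. Choosing $\alpha=Cm$ gives $n^{1/13}\le\alpha$. With Lemma~\ref{lem:mono}, $n=O(m\log\alpha)$. Choosing $\log_2\alpha=m^{\lceil2/\gamma\rceil}$ gives $2^{n^{1-\gamma}}\le\alpha$ for large $m$. Both instances have polynomial descriptions, and a solution for a smaller factor is also a solution for $\alpha$.
\end{proof}

\section{The Algorithm and a Matching Lower Bound}\label{sec:alg}

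We now allow agents to receive more than they contribute. Assume that the utilities are $L$-Lipschitz, and that utilities and shares can be evaluated exactly at rational points in polynomial time. Let $n\ge2$.

\subsection{The compensation algorithm}

An \emph{offer} to agent $j$ is a bundle $z$. Its \emph{value} is $u_j(z)$, and it puts \emph{load} $c_{ij}(z)$ on donor $i$. Let $v_j$ be the largest value offered to $j$ so far, initially zero. Let $\ell_i$ be the total load on $i$ from all offers. At the end, each agent receives its best offer, so $u_j(x)=v_j$ and $C_i(x)\le\ell_i$.

A \emph{$t$-offer from $R$} is an offer supported on $R$ with value in $[t,2t]$. If $u_j(\one_R)\ge t>0$, binary search between $0$ and $\one_R$ finds one.

Set $s=\lceil\sqrt{n/\ln n}\,\rceil$ and $\alpha=\lceil C\sqrt{n\ln n}\,\rceil$, where $C$ is a large constant. Start with $R=[n]$, and repeatedly remove any agent $j$ with $u_j(\one_R)=0$. These agents neither give nor receive data.

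\paragraph{Phase 1: resolving agents.}
While $R\ne\varnothing$, run a \emph{round} of scale $\tau=\min_{j\in R}u_j(\one_R)$. At its start all agents are unmarked. An agent's \emph{round load} counts only the offers of this round. Repeatedly apply the first rule that is applicable.
\begin{enumerate}
\item If an unmarked agent of $R$ has round load at least $4s\tau$, choose such an agent $j$ with the largest round load. If $u_j(\one_R)\ge s\tau$, make it an $s\tau$-offer from $R$ and mark it. Otherwise offer it $\one_R$ and remove it from $R$.
\item If some $j\in R$ has $u_j(\one_R)<2\tau$, offer it $\one_R$ and remove it from $R$.
\item Otherwise end the round.
\end{enumerate}
Each round removes an agent, and the scale at least doubles between rounds. Let $\tau_j$ be the scale of the round that removes $j$, and let $R_j$ be the set $R$ at the start of that round. Then $u_j(\one_{R_j})\ge\tau_j$.

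\paragraph{Phase 2: covering small loads.}
Make each agent $j$ removed in Phase~1 a $(\tau_j/n)$-offer from $R_j$. Then, while some $j$ has $\ell_j>\alpha v_j$ and $v_j<\tau_j$, make it a $\min\{2v_j,\tau_j\}$-offer from $R_j$.

\subsection{Invariants and correctness}

\begin{lemma}[One round]\label{lem:round}
The offers in a round of scale $\tau$ have total value at most $4n\tau$. An agent that is not marked during the round has round load $O(s\tau\log n)$.
\end{lemma}
\begin{proof}
Let $W$ be the total value, which is also the total round load. Rule~1 selects each agent at most once, so it is applied at most $W/(4s\tau)$ times. Each application offers at most $b=2s\tau$. Rule~2 offers at most $2n\tau$ in total. Thus $W\le W/2+2n\tau$.

Define the \emph{excess} of an unmarked agent of $R$ as the amount by which its round load exceeds $4s\tau$, if any. All other agents have excess zero. Each step sets a largest excess to zero and then adds at most $b$ to the excesses in total. (Under Rule~2 all excesses are initially zero.) We claim that the average of the $k$ largest excesses is always at most
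\[
b\Bigl(1+\sum_{l=k}^{n-1}\frac1l\Bigr).
\]
For $k<n$, after the deletion this average is at most the previous average of the $k+1$ largest. It then grows by at most $b/k$. For $k=n$, it becomes at most $(1-1/n)b+b/n=b$. This proves the claim by induction. Taking $k=1$ bounds every excess by $O(b\log n)$. The step that removes an agent adds at most $b$ to its load, and later steps add nothing.
\end{proof}

\begin{theorem}\label{thm:alg}
For monotone $L$-Lipschitz utilities and admissible shares, both exactly evaluable in polynomial time, the algorithm returns an exactly core-stable, $O(\sqrt{n\log n})$-rewarding exchange. Its running time is polynomial in the input size and $\log L$.
\end{theorem}
\begin{proof}
There are at most $n$ rounds of at most $2n$ steps each. Phase~2 makes $O(\log n)$ offers to each agent. Every scale has polynomial bit length, so each binary search takes polynomial time.

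Let $j$ be the first member of a coalition $T$ to be removed. At that time $T\subseteq R$. Hence $v_j\ge u_j(\one_R)\ge u_j(\one_T)$ at the end, and $T$ does not block.

Suppose that $\ell_k>\alpha v_k$ at the end. Then $v_k\ge\tau_k$. Put $S=\{j:\tau_j\le\tau_k\}$. Members of $S$ receive load from only two kinds of offers. The first are offers in rounds of scale at most $\tau_k$, whose total value is at most $8n\tau_k$. The second are Phase~2 offers to members of $S$. Let $\Omega$ be their total value.

The initial Phase~2 offers contribute at most $2\tau_k$ to $\Omega$. A later offer to $j$ has value at most $4v_j<4\ell_j/\alpha$, measured just before the offer. The number $v_j$ at least doubles between consecutive offers of this kind. Their total is therefore at most $8\ell_j/\alpha$, with $\ell_j$ the final load. Summing over $S$ gives
\[
\Omega\le2\tau_k+\frac8\alpha(8n\tau_k+\Omega).
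\]
Since $\alpha\ge\max\{16,\sqrt n\}$, we obtain $\Omega=O(\sqrt n\,\tau_k)$.

By Lemma~\ref{lem:round}, the rounds in which $k$ is not marked put load $O(s\tau_k\log n)$ on it. If $k$ is ever marked, let $\tau$ be the largest scale at which this happens. Then $v_k\ge s\tau$, and all rounds in which $k$ is marked contribute at most $8n\tau\le8nv_k/s$. Altogether,
\[
\ell_k=O(s\log n+n/s+\sqrt n)\,v_k=O(\sqrt{n\log n})\,v_k.
\]
The hidden constant does not depend on $C$, so this is a contradiction for large $C$.
\end{proof}

\subsection{Hardness}

In \textsc{2D-Sperner}, the triangle $\{p\in\mathbb R_{\ge0}^3:\sum_ip_i=1\}$ carries its standard triangulation of mesh $2^{-m}$. A circuit gives each vertex $p$ a color $i$ with $p_i>0$. Finding a trichromatic cell is $\PPAD$-complete~\cite{CD}. The next lemma is a continuous form of the three-color hardness of~\cite{GRRS}. We include a direct proof.

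\begin{lemma}\label{lem:sperner}
Given a \textsc{2D-Sperner} instance and $N\ge3$, there is a polynomial-time computable map $F:\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}^N$ with a known Lipschitz bound $\Lambda=2^{O(mN^3)}$ such that $\sum_iF_i(z)=\sum_iz_i$, and $F_i(z)=0$ whenever $z_i=0$. Any rational $z$ for which $F(z)$ has at least three positive coordinates yields a trichromatic cell in polynomial time.
\end{lemma}
\begin{proof}
Send each vertex to the unit vector of its color. Extend this map affinely on each cell, and then homogeneously to a map $g$ of $\mathbb R_{\ge0}^3$. It preserves the coordinate sum and keeps zero coordinates at zero. It is continuous and piecewise linear, with coefficients of $O(m)$ bits. If $g(p)$ is positive in all three coordinates, then $p$ lies in the cone over a trichromatic cell.

Define $F$ by applying $g$ to each of the $\binom N3$ triples of coordinates in turn. A coordinate that becomes zero stays zero. So three coordinates that are positive at the end were positive immediately after their own triple was processed. That step reveals a trichromatic cell.
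\end{proof}

\begin{theorem}\label{thm:sqrt}
In the model of Theorem~\ref{thm:alg}, with $n\ge10$, finding an exactly core-stable, $(\sqrt n/3)$-rewarding exchange is $\PPAD$-hard.
\end{theorem}
\begin{proof}
Take a star with center $0$ and $N=n-1$ leaves, and let $F$ and $\Lambda\ge1$ be as in Lemma~\ref{lem:sperner}. Leaf $i$ has utility $x_{0i}$, all of which is credited to the center. Write
\[
z_i=x_{i0},\qquad Z=\sum_iz_i,\qquad w=\max\{0,Z-\tfrac12\},\qquad \psi_i=\min\{1/N,\Lambda z_i\}.
\]
With $A=4N^3\Lambda^2$, define the center's shares and utility by
\[
c_{i0}=Aw\bigl(F_i(z)+\psi_i+N\Lambda^2wz_i\bigr),\qquad
u_0=Aw\Bigl(Z+\sum_i\psi_i+N\Lambda^2wZ\Bigr).
\]
The utility is monotone and equals the sum of the shares. Each share is nonnegative and Lipschitz, and vanishes at $z_i=0$. The Lipschitz constants have polynomially many bits. As a function of $z_i$, almost everywhere that $w>0$,
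\[
\frac1A\,\partial_ic_{i0}\ge\psi_i+w\,\partial_i\psi_i+N\Lambda^2w^2-\Lambda w\ge0.
\]
For the last inequality, either $\partial_i\psi_i=\Lambda$, or $\psi_i=1/N$ and $1/N+N\Lambda^2w^2\ge2\Lambda w$. So the shares are admissible.

Let $\alpha=\sqrt n/3$, and consider a core-stable, $\alpha$-rewarding exchange. Every leaf has $c_{i0}\le\alpha$, so $u_0\le N^2$. Full data from one leaf would give the center at least $A/2>N^2$. Core stability therefore forces $x_{0i}=1$ for all leaves. The center's credit is $N$, and so $u_0\ge N/\alpha$.

In particular $Z>1/2$, and $Aw/2\le u_0\le N^2$ gives $N\Lambda^2w\le1$. Thus $u_0\le Aw(2Z+1)\le4AwZ$. If $F(z)$ had at most two positive coordinates, some leaf would have
\[
c_{i0}\ge\frac{AwZ}{2}\ge\frac{u_0}{8}\ge\frac{N}{8\alpha}>\alpha,
\]
where the last step uses $n\ge10$. This is impossible. Lemma~\ref{lem:sperner} now yields a trichromatic cell.
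\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} H.~Akrami and B.~Ray Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.
\bibitem{ACGM} H.~Akrami, B.~Ray Chaudhury, J.~Garg, and A.~Murhekar. On the theoretical foundations of data exchange economies. In \emph{EC}, 2025. arXiv:2412.01968.
\bibitem{BPR} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016. arXiv:1504.02411.
\bibitem{BGI} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, K.~Munagala, and G.~S.~Sankar. Data exchange markets via utility balancing. In \emph{WWW}, 2024.
\bibitem{BLXZ} M.~Braverman, J.~Liu, E.~Xue, and C.~Zhou. Hardness of approximate Hylland--Zeckhauser equilibria. arXiv:2606.00951, 2026.
\bibitem{Brier} G.~W.~Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 78(1), 1950.
\bibitem{CD} X.~Chen and X.~Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science}, 410(44), 2009.
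\bibitem{Pure} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022. arXiv:2209.15149.
\bibitem{DFHM26} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.
\bibitem{DS} P.~Dietz and D.~Sleator. Two algorithms for maintaining order in a list. In \emph{STOC}, 1987.
\bibitem{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{Journal of Computer and System Sciences}, 22(3), 1981.
\bibitem{GRRS} R.~Gao, M.~Roghani, A.~Rubinstein, and A.~Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. In \emph{FOCS}, 2024. arXiv:2409.15713.
\bibitem{HPY} R.~Hakim, C.~Papadimitriou, and M.~Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.
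\bibitem{PCP} OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, \url{github.com/openai/math}, September 2026.
\bibitem{Song} J.~Song et al. On the existence and complexity of core-stable data exchanges. 2025.
\end{thebibliography}

\end{document}
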